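# A SCALING RELATION FOR RESIDUAL-NTK ALIGNMENT AND THE LIMITS OF THE TRACE LAW FOR WIDE RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study reports that the squared components of labels and of initial residuals along the eigenvectors of the neural tangent kernel (NTK) scale as $\lambda_i^2$ and $\lambda_i$. It derives a trace formula for the training loss from the second law and leaves that law unexplained. We study which residual exponents are possible for infinitely wide, fully-connected ReLU networks of fixed depth, with a first-layer bias and unit-norm inputs. If the label law holds and $\lambda_i\asymp n i^{-q}$ with $q>1$, then, as the sample size $n$ grows, any residual exponent satisfies
$$2-1/q\le\alpha_r\le 3-2/q,$$
whatever the dimension or distribution of the data. So $\alpha_r$ is never one, and it is near one exactly when $q$ is. We construct datasets attaining the left endpoint for every $q$, and attaining every point of the interval, in the sense of spectral tail sums, for $q<3/2$. Under the same assumptions we bound the expected loss on both sides, up to the time scale of the smallest eigenvalue. The trace formula is too large by a factor of order at least $\eta t$, but the normalized loss stays above a constant times the cube of the normalized trace. The first bound is attained for every $q>1$, and the second for $q<3/2$.

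## 1 INTRODUCTION

Gradient descent on a very wide network is described by a linear recursion driven by the NTK matrix $K$ (Jacot et al., 2018; Lee et al., 2019). The training curve is then fixed by the eigenvalues $\lambda_i$ of $K$ and by the components of the initial residual $\mathbf r_0=\mathbf f_0-\mathbf y$ along its eigenvectors $\mathbf v_i$. The eigenvalues have been studied extensively. Much less is known about the components, especially for data without a smooth density in a fixed dimension.

Anonymous (2027), referred to below as [SL], measures these components on image datasets and finds
$$\langle\mathbf v_i,\mathbf y\rangle^2\sim\lambda_i^{\alpha_y},\qquad \langle\mathbf v_i,\mathbf r_0\rangle^2\sim\lambda_i^{\alpha_r},\qquad \alpha_y\approx2,\quad\alpha_r\approx1. \tag{1}$$
See also Marreddy & Liu (2026). Taking $\alpha_r=1$ as a hypothesis, [SL] obtains the *trace law*: the loss after $t$ steps of size $\eta$ is proportional to
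$$\mathcal T_t=\operatorname{tr}[(I-\eta K)^{2t}K]. \tag{2}$$
Adding power-law eigenvalue decay with exponent $q>1$ gives an iteration bound. The origin of the residual law is posed there as an open problem.

We show that, for ReLU networks, $\alpha_r$ and $q$ cannot be chosen separately. The reason is a pair of inequalities between $K$ and the covariance of the initial output, both valid on every dataset on the sphere. They account for a residual exponent near one when the spectrum decays slowly. They also determine how much the trace law can be improved.

**Theorem 1.1** (Informal version of Theorems 3.2, 3.3 and 5.2). *Consider an infinitely wide ReLU network with a first-layer bias and $n\to\infty$ unit-norm inputs. Suppose that the label law holds and $\lambda_i\asymp ni^{-q}$ with $q>1$. Then any residual exponent lies in $[2-1/q,\,3-2/q]$, and for $1/n\le\eta t\le n^{q-1}$ the expected loss satisfies*
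$$\Big(\frac{\mathcal T_t}{n}\Big)^3\ \lesssim\ \frac{\mathbb E\mathcal L_t}{n}\ \lesssim\ \frac{\mathcal T_t}{n}\,\min\Big\{1,\frac1{\eta t}\Big\}.$$
*For $1<q<3/2$, every exponent in the interval occurs, and each loss bound is attained over the whole time range.*

For data filling a manifold of dimension $D$, the NTK has $q=1+1/D$. The range $q<3/2$ thus corresponds to dimension above two.

**Summary of Contributions.**

- We compare the initial output with the NTK spectrum from both sides, with constants independent of the sample size, dimension and separation of the inputs.
- We deduce the scaling relation. In particular, the two laws and the eigenvalue assumption of [SL] cannot hold together for these networks with constants uniform in $n$.
- We construct three families of datasets. They realize the exponents and the slowest and fastest training curves, in the ranges of $q$ stated above.

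### 1.1 Related Work

**Spectra and loss asymptotics.** Geifman et al. (2020), Chen & Xu (2021) and Bietti & Bach (2021) describe ReLU kernels on spheres of fixed dimension. The closest work to ours is Velikanov & Yarotsky (2021). For regular $D$-dimensional densities, in the population limit, they derive $q=1+1/D$ and a loss of order $t^{-3/(D+1)}$ for targets drawn from the network's Gaussian process. Chen et al. (2024) find the same exponent in the test error caused by random initialization. In our notation these results correspond to the right endpoint $\alpha_r=3-2/q$. We show that this value is extremal among all datasets, find the opposite extreme, and realize the values between them. Braun et al. (2008) bound the eigen-components of smooth labels on random samples, but do not treat the initial output.

**Techniques.** Lemma 2.1 uses the singularity analysis that Chen & Xu (2021) applied to the NTK. Expansions in Hadamard powers are used by Murray et al. (2023), and by Becchetti et al. (2026) for dimension-free bounds on the smallest eigenvalue in terms of separation. Our upper bound tests a linear system against its own solution multiplied by a distance. This idea is adapted from the weighted identities of Mayboroda & Maz'ya (2009; 2014) for polyharmonic equations in arbitrary domains.

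## 2 PRELIMINARIES

Let $\mathbf x_1,\dots,\mathbf x_n$ be distinct unit vectors in any dimension, with Gram matrix $G$ and a fixed label vector $\mathbf y$. The network has $L\ge1$ hidden ReLU layers of infinite width in the NTK parametrization. Its first layer has a bias of scale $\beta>0$. Equivalently, a bias-free network receives the input $(\mathbf x,\beta)/\sqrt{1+\beta^2}$. Put
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\,\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$
The standard recursion is
$$\sigma^{(0)}=k^{(0)}=\frac{u+\beta^2}{1+\beta^2},\qquad \sigma^{(l)}=\kappa_1(\sigma^{(l-1)}),\qquad k^{(l)}=k^{(l-1)}\kappa_0(\sigma^{(l-1)})+\sigma^{(l)}.$$
Write $k=k^{(L)}$ and $\sigma=\sigma^{(L)}$, and apply these functions entrywise to get $K=k(G)$ and $\Sigma=\sigma(G)$. Their diagonal entries are $L+1$ and $1$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $\mathbf v_i$.

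The initial output is $\mathbf f_0\sim N(0,\Sigma)$. Averaging over initialization gives
$$\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2=\mathbf v_i^\top\Sigma\mathbf v_i+\langle\mathbf v_i,\mathbf y\rangle^2. \tag{3}$$
Training follows $\mathbf r_t=(I-\eta K)^t\mathbf r_0$ with $0<\eta\le1/(2\lambda_1)$, and the loss is $\mathcal L_t=\frac12\|\mathbf r_t\|^2$.

Constants in $\lesssim$ and $\asymp$ may depend on $L$, $\beta$, the exponents under discussion, and the constants in the hypotheses. They have no other dependence on the data, and none on $n$, the dimension, $\eta$ or $t$.

**Lemma 2.1.** *The Taylor coefficients of $k$ and $\sigma$ at zero satisfy, for all $p\ge0$,*
$$\sigma_p\le k_p,\qquad k_p\asymp(p+1)^{-3/2},\qquad\sigma_p\asymp(p+1)^{-5/2}.$$
*With $\gamma=L(L+1)/(2\pi)$, the coefficients of $k+\gamma\sqrt{2-2\sigma}$ are $O((p+1)^{-5/2})$.*

The proof is in Appendix A.1. Every Hadamard power $G^{\circ p}$ is positive semidefinite, so
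$$\sigma_0\mathbf 1\mathbf 1^\top\preceq\Sigma\preceq K,\qquad \lambda_1\asymp n.$$
Both $K$ and $\Sigma$ are invertible, because $G^{\circ p}+G^{\circ(p+1)}\to2I$. The lemma also gives
$$k'(u)\asymp(1-u)^{-1/2},\qquad\sigma'(u)\asymp1\qquad(0\le u<1). \tag{4}$$

We use two hypotheses taken from [SL].

**Condition 2.2** (Label law). $\langle\mathbf v_i,\mathbf y\rangle^2\lesssim\lambda_i^2/n$ for all $i\in[n]$.

This is the upper half of the law $\alpha_y=2$. For bounded labels, the proportionality constant in that law is necessarily $O(1/n)$, as the case $i=1$ shows. Every set of inputs admits the labels
$$\mathbf y=n^{-1/2}\sum_i\lambda_i\mathbf v_i, \tag{5}$$
which obey the law exactly. They are bounded, since Cauchy–Schwarz gives $|y_j|\le(K_{jj}\operatorname{tr}K/n)^{1/2}=L+1$.

**Assumption 2.3** (Eigenvalue decay). For some $q>1$, $\lambda_i\asymp ni^{-q}$ for all $i\in[n]$.

This is Assumption 5.7 of [SL], with the ratio of its two constants bounded in $n$. The factor $n$ is forced by $\operatorname{tr}K=(L+1)n$.

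## 3 SCALING RELATION FOR RESIDUAL-NTK ALIGNMENT

We define the residual exponent through tail sums, which determine the order of the training curve.

**Definition 3.1.** A family of datasets with $n\to\infty$ has *residual exponent* $\alpha_r$ if there are numbers $c_n>0$ such that
$$\sum_{i\ge j}\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2\asymp c_n\sum_{i\ge j}\lambda_i^{\alpha_r}\qquad\text{for }1\le j\le\lceil n/2\rceil.$$

A law holding for each eigenvector implies this one.

**Theorem 3.2** (Scaling relation). *If a family satisfies Condition 2.2 and Assumption 2.3 and has residual exponent $\alpha_r$, then*
$$2-\frac1q\le\alpha_r\le3-\frac2q. \tag{6}$$

**Theorem 3.3** (Sharpness). *Let $q>1$ and let $\alpha$ lie in the interval (6). Suppose that $\alpha=2-1/q$ or $\alpha<1+1/q$. Then some family of datasets, in dimension at most $n$ and with the labels (5), satisfies Assumption 2.3 and has residual exponent $\alpha$. In particular, the whole interval is attained when $q<3/2$. For $\alpha=2-1/q$, the family satisfies $\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2\asymp n(\lambda_i/n)^\alpha$ for every $i$.*

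Theorem 3.2 is proved in Section 4, and Theorem 3.3 in Appendix A.3.

Put $\nu=1-1/q$. The relation says that $\alpha_r-1$ lies between $\nu$ and $2\nu$. For example, $q=1.1$ confines $\alpha_r$ to $[1.09,1.19]$. Slow eigenvalue decay and the label law therefore force any residual exponent to be near one, with no further property of the data.

The value one itself is excluded, even for a single random initialization. The event in the next statement is Condition 5.2 of [SL] with $\delta=c/2$.

**Corollary 3.4.** *Under Condition 2.2 and Assumption 2.3, the probability that some $c>0$ satisfies $\frac c2\lambda_i\le\langle\mathbf v_i,\mathbf r_0\rangle^2\le\frac{3c}2\lambda_i$ for all $i$ tends to zero as $n\to\infty$.*

## 4 A THEORETICAL EXPLANATION OF THE SCALING RELATION

**Two data points.** Take two inputs at a small distance $\delta$, and let $\mathbf v=(1,-1)/\sqrt2$. By (4), $\mathbf v$ has eigenvalue $\lambda\asymp\delta$, while $\mathbf v^\top\Sigma\mathbf v\asymp\delta^2\asymp\lambda^2$. Along this eigenvector, the squared component of the initial output is much smaller than $\lambda$.

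**Arbitrary datasets.** In general the eigenvectors are not explicit, and the inputs may cluster at many scales. The two-point upper bound nevertheless holds on average, at every spectral scale. Let $\ell_j(\lambda)=[K(K+\lambda I)^{-1}]_{jj}$ be the ridge leverage score of input $j$.

**Theorem 4.1.** *For every dataset, every $\lambda\ge0$ and every $j$,*
$$\big[(K+\lambda I)^{-1}\Sigma(K+\lambda I)^{-1}\big]_{jj}\lesssim\ell_j(\lambda)^2.$$
*Consequently,*
$$\sum_i\frac{\mathbf v_i^\top\Sigma\mathbf v_i}{(\lambda_i+\lambda)^2}\ \lesssim\ \sum_j\ell_j(\lambda)^2\ \le\ \sum_i\frac{\lambda_i^2}{(\lambda_i+\lambda)^2}. \tag{7}$$
*The constants depend only on $L$ and $\beta$.*

The proof is in Appendix A.2. The opposite direction follows from a truncation.

**Theorem 4.2.** *For every dataset and every matrix $0\preceq A\preceq I$,*
$$\operatorname{tr}(A\Sigma)\gtrsim n^{-2}\,[\operatorname{tr}(AK)]^3. \tag{8}$$

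*Proof.* We may assume $A\ne0$. Each $\operatorname{tr}(AG^{\circ p})$ lies in $[0,n]$. For $P\ge1$, split the series for $K$ according to whether $p+1\le P$. Lemma 2.1 gives
$$\operatorname{tr}(AK)\lesssim P\operatorname{tr}(A\Sigma)+nP^{-1/2}.$$
Choose $P=(n/\operatorname{tr}(A\Sigma))^{2/3}\ge1$. □

*Proof of Theorem 3.2.* Let $j=\lceil n/2\rceil$. We claim that
$$n^{4-3q}\ \lesssim\ \sum_{i\ge j}\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2\ \lesssim\ n^{3-2q}. \tag{9}$$
For the lower bound, apply (8) to the projection onto $\mathbf v_j,\dots,\mathbf v_n$, for which $\operatorname{tr}(AK)\asymp n^{2-q}$. For the upper bound, (7) at $\lambda=0$ and Condition 2.2 give $\sum_i\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2/\lambda_i^2\lesssim n$. The sum in (9) is therefore $O(n\lambda_j^2)$.

The full sum is $n+\|\mathbf y\|^2\asymp n$. By Definition 3.1 and (9),
$$n^{3-3q}\lesssim\frac{\sum_{i=j}^n i^{-q\alpha_r}}{\sum_{i=1}^n i^{-q\alpha_r}}\lesssim n^{2-2q}.$$
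If $q\alpha_r\le1$, the ratio is $\gtrsim1/\log n$, which is impossible. Hence it is of order $n^{1-q\alpha_r}$. Comparing exponents gives (6). □

*Proof of Corollary 3.4.* On the stated event, the indices $i\ge\lceil n/2\rceil$ carry a fraction $\gtrsim n^{1-q}$ of $\|\mathbf r_0\|^2$. By (9) and Markov's inequality, they carry at most $n^{3-2q}\log n$ with probability tending to one. Also, $\langle\mathbf 1,\mathbf r_0\rangle$ is Gaussian with variance at least $\sigma_0n^2$. So $\|\mathbf r_0\|^2\ge\langle\mathbf 1,\mathbf r_0\rangle^2/n\ge n/\log n$ with probability tending to one. The fraction is then at most $n^{2-2q}\log^2n=o(n^{1-q})$. □

## 5 SHARP CONVERGENCE BOUNDS FOR WIDE RELU NETWORKS

### 5.1 Bounds without a Residual Law

Theorem 5.4 of [SL] is conditional on $\alpha_r=1$. It is stated for smooth network functions and compared with experiments on ReLU networks. By Corollary 3.4, its hypothesis fails for our ReLU networks under the label law and power-law decay. The following bounds assume neither a residual law nor a decay rate.

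**Theorem 5.1.** *For every dataset and all labels, $\mathbb E\mathcal L_t\gtrsim\mathcal T_t^3/n^2$. Under Condition 2.2,*
$$\mathbb E\mathcal L_t\lesssim\min\Big\{\mathcal T_t,\ \operatorname{tr}\big[(I+\eta tK)^{-2}K^2\big]\Big\}. \tag{10}$$

*Proof.* We have $2\mathbb E\mathcal L_t=\sum_i(1-\eta\lambda_i)^{2t}\,\mathbb E\langle\mathbf v_i,\mathbf r_0\rangle^2$. The lower bound follows from (3) and (8) with $A=(I-\eta K)^{2t}$.

The first upper bound follows from $\Sigma\preceq K$ and $\lambda_i^2/n\lesssim\lambda_i$. It implies the second at $t=0$. For $t\ge1$, put $\lambda=1/(\eta t)$. Then $(1-\eta\lambda_i)^{2t}\le\lambda^2/(\lambda_i+\lambda)^2$, and we apply (7) and Condition 2.2. □

### 5.2 The Slowest and Fastest Training Curves

**Theorem 5.2.** *Suppose Condition 2.2 and Assumption 2.3 hold. Put $\nu=1-1/q$ and $\tau=n\eta t$. For $1\le\tau\le n^q$, we have $\mathcal T_t\asymp n\tau^{-\nu}$ and*
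$$\tau^{-3\nu}\ \lesssim\ \frac{\mathbb E\mathcal L_t}{n}\ \lesssim\ \tau^{-\nu}\min\Big\{1,\frac n\tau\Big\}. \tag{11}$$
*For every $q>1$, one family satisfying the hypotheses attains the upper bound, up to constants, throughout this range. For $1<q<3/2$, another attains the lower bound throughout it.*

The proof is in Appendix A.4. Within this range, the trace law can be accurate while $\eta t\lesssim1$, and afterwards it is too large on every such dataset.

**Remark 5.3.** Suppose in addition that, at $\lambda=n/\tau$, no leverage score exceeds a constant times their mean. Then $\ell_j(\lambda)\lesssim\tau^{1/q}/n$. The middle term of (7) bounds the contribution of $\mathbf f_0$ to the loss by $O(n\tau^{-2\nu})$. The labels contribute $O(n\tau^{-1-\nu})$, which is no larger. The normalized loss then lies between the cube and the square of $\mathcal T_t/n$, up to constants.

**Time complexity.** Take $\eta=1/(2\lambda_1)$, so that $\tau\asymp t$. Let $T_\varepsilon$ be the first step with $\mathbb E\mathcal L_t\le\varepsilon n$. For a large constant $C$ and $Cn^{2-2q}\le\varepsilon\le1/C$, Theorem 5.2 gives
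$$\varepsilon^{-\frac{q}{3(q-1)}}\ \lesssim\ T_\varepsilon\ \lesssim\ \min\Big\{\varepsilon^{-\frac q{q-1}},\ (n/\varepsilon)^{\frac q{2q-1}}\Big\}.$$
The upper bound is attained for every $q>1$, and the lower bound for $q<3/2$. The exponent $q/(q-1)$ is the one in Theorem 5.8 of [SL]. No choice of inputs with this spectrum, and no choice of labels, can reduce it by more than a factor of three.

## 6 CONCLUSION AND DISCUSSION

For wide ReLU networks obeying the label law, the eigenvalue exponent determines $\alpha_r-1$ within a factor of two. For $q<3/2$, it determines nothing more. This gives a reason for residual exponents near one, and it identifies the best and worst training curves compatible with such a spectrum.

**Limitation.** We assume infinite width, unit-norm inputs and a first-layer bias, and our constants depend on the depth. The scaling relation is asymptotic and uses the power laws through the bottom half of the spectrum. It therefore does not contradict approximate slopes measured on small batches. Our examples have growing dimension, and apart from the left endpoint we prove their residual law only for tail sums. For $q\ge3/2$, we leave open whether the exponents in (6) with $\alpha\ge1+1/q$, other than the left endpoint, are attained.

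## A OMITTED PROOFS

### A.1 Proof of Lemma 2.1

Put $s=\sqrt{1-u}$. Call $F$ *regular* if it is holomorphic near every point of $\{|u|\le1\}\setminus\{1\}$ and equals a convergent series $\sum_jF_js^j$ near $u=1$. For such functions, the transfer theorem (Flajolet & Sedgewick, 2009, Chapter VI) gives
$$[u^p]F=F_1[u^p]s+F_3[u^p]s^3+O(p^{-7/2}),$$
where $[u^p]s\sim-p^{-3/2}/(2\sqrt\pi)$ and $[u^p]s^3\sim3p^{-5/2}/(4\sqrt\pi)$.

The functions $\kappa_0,\kappa_1$ are nonconstant and have nonnegative Taylor coefficients summing to one. Thus they map the open unit disk holomorphically into itself. Since $\beta>0$, the function $\sigma^{(0)}$ maps $\{|u|\le1\}\setminus\{1\}$ into the open disk. Hence all $\sigma^{(l)}$, all $k^{(l)}$ and $\sqrt{2-2\sigma}$ are holomorphic near that set.

Let $b=1/(1+\beta^2)$, so that $\sigma^{(0)}=1-bs^2$. Suppose $\sigma^{(l-1)}=1-bs^2+O(s^3)$ is a convergent series in $s$. Then so is
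$$\vartheta=\arccos\sigma^{(l-1)}=2\arcsin\sqrt{(1-\sigma^{(l-1)})/2}=\sqrt{2b}\,s+O(s^2).$$
We have $\kappa_0(\cos\vartheta)=1-\vartheta/\pi$ and $\kappa_1(\cos\vartheta)=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi$. By induction, all the functions are regular, with
$$\sigma^{(l)}=1-bs^2+\frac{l(2b)^{3/2}}{3\pi}s^3+O(s^4),\qquad k^{(l)}=l+1-\frac{l(l+1)}{2\pi}\sqrt{2b}\,s+O(s^2).$$
Moreover, $\sqrt{2-2\sigma}=\sqrt{2b}\,s+O(s^2)$ is regular, so $k+\gamma\sqrt{2-2\sigma}$ has no term linear in $s$. The transfer theorem gives the three estimates for large $p$.

It remains to check that no coefficient vanishes. Both coefficients of $\sigma^{(0)}$ are positive and $\kappa_1$ is not a polynomial, so all coefficients of $\sigma^{(1)}$ are positive. Since $\kappa_1'(0)=1/2$, we have $\sigma^{(l)}\ge\sigma^{(l-1)}/2$ coefficientwise. The recursion also gives $k\ge\sigma$ coefficientwise. □

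### A.2 Proof of Theorem 4.1

We first prove the estimate for a distance kernel.

**Lemma A.1.** *Let $\phi_1,\dots,\phi_n$ be unit vectors and let $M_{ii'}=4-\|\phi_i-\phi_{i'}\|$. For $\mu>0$ and $j\in[n]$, put $\mathbf b=\mu(M+\mu I)^{-1}\mathbf e_j$. Then*
$$\Big\|\sum_ib_i\phi_i\Big\|\le8\mu\,[M(M+\mu I)^{-1}]_{jj}.$$

*Proof.* The function $4-\sqrt{2-2u}$ has nonnegative Taylor coefficients, so $M\succeq0$. Put $s=(M\mathbf b)_j=\mu[M(M+\mu I)^{-1}]_{jj}\ge0$. Define
$$z_i=\phi_i-\phi_j,\qquad\rho_i=\|z_i\|,\qquad\Gamma_{ii'}=\rho_i+\rho_{i'}-\|z_i-z_{i'}\|.$$
The matrix $\Gamma$ is positive semidefinite, because Euclidean distance is of negative type (Schoenberg, 1938). Expanding the square verifies the identity
$$(\rho_i+\rho_{i'})\Gamma_{ii'}=\tfrac12\Gamma_{ii'}^2+\rho_i\rho_{i'}+\langle z_i,z_{i'}\rangle. \tag{12}$$
Set
$$m=\sum_ib_i,\qquad U=\sum_ib_i\rho_i,\qquad V=\sum_ib_iz_i,\qquad W=(U^2+\|V\|^2)^{1/2}.$$
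Since $\Gamma\circ\Gamma\succeq0$, identity (12) implies
$$\sum_ib_i\rho_i(\Gamma\mathbf b)_i\ge\tfrac12W^2.$$

From $M_{ii'}=4-\rho_i-\rho_{i'}+\Gamma_{ii'}$ we get
$$s=4m-U,\qquad(M\mathbf b)_i=s-m\rho_i+(\Gamma\mathbf b)_i.$$
Now test the equation $M\mathbf b=\mu(\mathbf e_j-\mathbf b)$ against the vector $(b_i\rho_i)_i$. Using $\rho_j=0$ and $\rho_i^2=-2\langle z_i,\phi_j\rangle$, we obtain
$$0\ \ge\ -\mu\sum_i\rho_ib_i^2=\sum_ib_i\rho_i(M\mathbf b)_i\ \ge\ sU+2m\langle V,\phi_j\rangle+\tfrac12W^2.$$
Substituting $m=(s+U)/4$ gives
$$\tfrac12W^2\le s|U|+\tfrac12(s+|U|)\|V\|\le\tfrac32sW+\tfrac14W^2.$$
Thus $W\le6s$. Finally, $\|\sum_ib_i\phi_i\|=\|m\phi_j+V\|\le\frac74s+6s\le8s$. □

Choose unit vectors $\phi_i$ with Gram matrix $\Sigma$. Put $K_0=\gamma M$ and $R=K-K_0$. Then $R$ is the function $k+\gamma\sqrt{2-2\sigma}-4\gamma$ applied entrywise to $G$. By Lemma 2.1, its Taylor coefficients are at most $C\sigma_p$ in absolute value. Hence
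$$-C\Sigma\preceq R\preceq C\Sigma,\qquad K_0\preceq(1+C)K.$$

The resolvent identity gives
$$\Sigma^{1/2}(K+\lambda I)^{-1}=\Big[I-\big(\Sigma^{1/2}(K+\lambda I)^{-1}\Sigma^{1/2}\big)\big(\Sigma^{-1/2}R\Sigma^{-1/2}\big)\Big]\Sigma^{1/2}(K_0+\lambda I)^{-1}.$$
Since $\Sigma\preceq K$, the bracket has operator norm at most $1+C$. For $\lambda>0$, Lemma A.1 with $\mu=\lambda/\gamma$ therefore yields
$$\|\Sigma^{1/2}(K+\lambda I)^{-1}\mathbf e_j\|\le\frac{8(1+C)}{\gamma}\,[K_0(K_0+\lambda I)^{-1}]_{jj}.$$
The map $X\mapsto X(X+\lambda I)^{-1}=I-\lambda(X+\lambda I)^{-1}$ is operator monotone, so the last diagonal entry is at most $(1+C)\ell_j(\lambda)$. Squaring proves the first claim, and $\lambda=0$ follows by continuity.

Summing over $j$ gives the first inequality in (7). The second is $\sum_j\ell_j(\lambda)^2\le\|K(K+\lambda I)^{-1}\|_F^2$. □

### A.3 Proof of Theorem 3.3

We use two standard facts. The first is Ky Fan's inequality:
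$$\sum_{i\ge j}\mathbf v_i^\top\Sigma\mathbf v_i\ge\sum_{i\ge j}\lambda_i(\Sigma). \tag{13}$$
Second, if each $\mathbf x_i$ is within distance $\delta_i$ of one of $N$ unit vectors, called centers, then
$$\sum_{i>N}\lambda_i\lesssim\sum_i\delta_i. \tag{14}$$
Indeed, (4) shows that a feature map $\Phi$ of $k$ satisfies $\|\Phi(\mathbf x)-\Phi(\mathbf x')\|^2\lesssim\|\mathbf x-\mathbf x'\|$. Replacing each feature by that of its center gives an approximation of rank at most $N$, and (14) follows from the Eckart–Young theorem.

In both cases of the theorem, $\alpha<2$. The label term $\lambda_i^2/n$ in (3) is then $O(n(\lambda_i/n)^\alpha)$, so it suffices to prove the law for $\mathbf f_0$.

**The left endpoint: a tree.** Let $n=2^H$ and $a=2^{1-q}$. Put $u_l=1-a^{2l}$ for $0\le l<H$, and $u_H=1$. Index the inputs by binary words of length $H$. Let $E_l$ be the zero-one matrix indicating agreement in the first $l$ letters. The matrix
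$$G=\sum_{l=1}^H(u_l-u_{l-1})E_l$$
is positive definite with unit diagonal, so it is the Gram matrix of distinct unit vectors in $\mathbb R^n$. For $F\in\{k,\sigma\}$,
$$F(G)=F(0)E_0+\sum_{l=1}^H\big(F(u_l)-F(u_{l-1})\big)E_l. \tag{15}$$
By (4), the coefficient of $E_l$ is of order $a^l$ for $k$ and $a^{2l}$ for $\sigma$.

We have $E_l=n2^{-l}P_l$, where the $P_l$ are increasing orthogonal projections of rank $2^l$. On the range of $P_l-P_{l-1}$, with $P_{-1}=0$, both $K$ and $\Sigma$ are scalar. Summing geometric series shows that their values there are of order
$$n(a/2)^l=n2^{-lq}\qquad\text{and}\qquad n(a^2/2)^l=n2^{-l(2q-1)}.$$
The values for $K$ strictly decrease in $l$. Hence $\lambda_i\asymp ni^{-q}$ and $\mathbf v_i^\top\Sigma\mathbf v_i\asymp n(\lambda_i/n)^{2-1/q}$ for every $i$.

**The other exponents: a roughly embedded Cantor set.** Now let $\alpha>2-1/q$, and put
$$\theta=\frac{q\alpha-1}{q-1}\in(2,3].$$
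The dimension of the Cantor set will fix $q$, and the smoothness of its embedding will fix $\theta$.

*Step 1: the inputs.* Fix an integer $m>1/(q-1)$. Let $B=2^m$, $a=B^{1-q}<1/2$ and $n=B^H$. Consider the $n$ points
$$z_\omega=\sum_{l=0}^{H-1}a^l\omega_l\in\mathbb R^m,\qquad\omega_l\in\{0,1\}^m.$$
A level-$l$ cell $Q$ consists of the points with given $\omega_0,\dots,\omega_{l-1}$. It lies in the cube $z_Q+a^l[0,1/(1-a)]^m$, where $z_Q=\sum_{i<l}a^i\omega_i$. Distinct level-$l$ cubes are at sup-distance at least $a^l(1-2a)/(1-a)$.

Let $Y\ge1$ be a random variable with $\Pr(Y>s)=s^{-\theta/2}$ for $s\ge1$. Its mean is finite. The function $g(z)=\mathbb Ee^{-Y\|z\|^2}$ is positive definite, and it equals one only at zero. Choose unit vectors in $\mathbb R^n$ with
$$\langle\mathbf x_\omega,\mathbf x_{\omega'}\rangle=g(z_\omega-z_{\omega'}).$$
They are distinct, and $\|\mathbf x_\omega-\mathbf x_{\omega'}\|^2\le2\,\mathbb EY\,\|z_\omega-z_{\omega'}\|^2$.

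*Step 2: the spectral measures.* Let $S_p$ be a sum of $p$ independent copies of $Y$. For $F\in\{k,\sigma\}$ with Taylor coefficients $F_p$,
$$F(g(z))=\int e^{-s\|z\|^2}d\mu_F(s),\qquad\mu_F=\sum_pF_p\operatorname{Law}(S_p).$$
By Markov's inequality, $p\le S_p\le2p\,\mathbb EY$ with probability at least $1/2$. For $s\ge1$, summing over $p\in[s,2s]$ gives $\mu_k([s,4s\,\mathbb EY])\gtrsim s^{-1/2}$. The term $p=1$ gives $\mu_\sigma([s,2s])\gtrsim s^{-\theta/2}$.

The spectral measure of $e^{-s\|z\|^2}$ is $N(0,2sI)$. Taking $s=1+\|\xi\|^2$, we see that the spectral measures $\pi_k,\pi_\sigma$ of $k\circ g$ and $\sigma\circ g$ satisfy
$$d\pi_k\gtrsim(1+\|\xi\|^2)^{-(m+1)/2}d\xi,\qquad d\pi_\sigma\gtrsim(1+\|\xi\|^2)^{-(m+\theta)/2}d\xi. \tag{16}$$

In the other direction, for $s\ge1$,
$$\Pr(S_p>s)\le\mathbb E\Big(\sum_{i\le p}\min\{Y_i/s,1\}\Big)^2\lesssim ps^{-\theta/2}+p^2s^{-2}.$$
Use this for $p\le s$, and the bound one for $p>s$. Lemma 2.1 gives $\mu_\sigma((s,\infty))\lesssim s^{-\theta/2}+s^{-3/2}\lesssim s^{-\theta/2}$. The final bound also holds for $s<1$, since $\mu_\sigma$ has mass one. Averaging over a standard Gaussian vector yields
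$$\pi_\sigma(\|\xi\|>r)\lesssim r^{-\theta}\qquad(r>0). \tag{17}$$

*Step 3: piecewise affine vectors.* Suppose $\mathbf h\in\mathbb R^n$ is given on each level-$l$ cell by $A_Q((z-z_Q)/a^l)$, where $A_Q$ is affine with coefficient norm $|A_Q|$. We claim that
$$\mathbf h^\top K^{-1}\mathbf h\lesssim a^{-l}\sum_Q|A_Q|^2,\qquad\mathbf h^\top\Sigma^{-1}\mathbf h\lesssim a^{-\theta l}\sum_Q|A_Q|^2. \tag{18}$$

Fix a smooth function $\chi$ equal to one on $[0,1/(1-a)]^m$ and supported in a sufficiently small neighborhood of that cube. The terms of
$$h(z)=\sum_Q(\chi A_Q)\big((z-z_Q)/a^l\big)$$
then have disjoint supports, and $h$ extends $\mathbf h$. For integers $r\ge0$, scaling bounds its Sobolev norm by
$$\|h\|_{W^{r,2}}^2\lesssim a^{l(m-2r)}\sum_Q|A_Q|^2.$$
Hölder's inequality in Fourier space extends this to real $r\ge0$. By Fourier inversion, Cauchy–Schwarz and (16), every $\mathbf c\in\mathbb R^n$ satisfies
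$$\langle\mathbf c,\mathbf h\rangle^2\lesssim\|h\|^2_{W^{(m+1)/2,2}}\;\mathbf c^\top K\mathbf c,\qquad\langle\mathbf c,\mathbf h\rangle^2\lesssim\|h\|^2_{W^{(m+\theta)/2,2}}\;\mathbf c^\top\Sigma\mathbf c.$$
Taking $\mathbf c=K^{-1}\mathbf h$ and $\mathbf c=\Sigma^{-1}\mathbf h$ proves (18).

*Step 4: eigenvalues and the lower tail bound.* The vectors constant on level-$l$ cells form a space of dimension $B^l$, on which $\|\mathbf h\|^2=nB^{-l}\sum_Q|A_Q|^2$. By (18) and the min-max principle,
$$\lambda_{B^l}(K)\gtrsim n(a/B)^l,\qquad\lambda_{B^l}(\Sigma)\gtrsim n(a^\theta/B)^l\qquad(0\le l\le H).$$
Hence $\lambda_i(K)\gtrsim ni^{-q}$ and $\lambda_i(\Sigma)\gtrsim ni^{-q\alpha}$ for all $i$.

Applying (14) with one center per cell gives $\lambda_{2B^l}(K)\lesssim n(a/B)^l$ for $l<H$. Together with $\lambda_1\lesssim n$, this proves Assumption 2.3. By (13),
$$\sum_{i\ge j}\mathbf v_i^\top\Sigma\mathbf v_i\gtrsim nj^{1-q\alpha}\qquad(j\le n/2).$$

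*Step 5: the upper tail bound.* Realize $\mathbf f_0$ as the values at the $z_\omega$ of a stationary Gaussian field $f$ with covariance $\sigma\circ g$. By (17) and $2<\theta<4$, the field is mean-square differentiable. For $\delta=\|z-z'\|$, its spectral representation bounds both
$$\mathbb E\big|f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle\big|^2\qquad\text{and}\qquad\delta^2\,\mathbb E\|\nabla f(z)-\nabla f(z')\|^2$$
by a constant times
$$\int\min\{\delta^4\|\xi\|^4,\delta^2\|\xi\|^2\}\,d\pi_\sigma\lesssim\delta^\theta. \tag{19}$$

Let $\mathbf p_l\in\mathbb R^n$ be given on each level-$l$ cell $Q$ by the first-order Taylor polynomial of $f$ at $z_Q$, and put $\mathbf p_{-1}=0$. By (19), $\mathbb E\|\mathbf f_0-\mathbf p_l\|^2\lesssim na^{\theta l}$.

The difference $\mathbf p_l-\mathbf p_{l-1}$ has the form in Step 3, with $\mathbb E|A_Q|^2\lesssim a^{\theta l}$. This follows from (19) for $l\ge1$, and from the finite variances of $f$ and $\nabla f$ for $l=0$. Thus (18) gives
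$$\mathbb E\|K^{-1/2}(\mathbf p_l-\mathbf p_{l-1})\|^2\lesssim(Ba^{\theta-1})^l.$$
The ratio $Ba^{\theta-1}=B^{1-q(\alpha-1)}$ exceeds one because $\alpha<1+1/q$. By the triangle inequality, the same bound therefore holds for $\mathbb E\|K^{-1/2}\mathbf p_l\|^2$. For $B^l\le j<B^{l+1}$,
$$\sum_{i\ge j}\mathbb E\langle\mathbf v_i,\mathbf f_0\rangle^2\le2\,\mathbb E\|\mathbf f_0-\mathbf p_l\|^2+2\lambda_j\,\mathbb E\|K^{-1/2}\mathbf p_l\|^2\lesssim na^{\theta l}\asymp nj^{1-q\alpha}.$$
With Step 4, this verifies Definition 3.1 with $c_n=n^{1-\alpha}$. □

### A.4 Proof of Theorem 5.2

**The bounds.** Since $\eta\lambda_i\le1/2$,
$$e^{-4\tau\lambda_i/n}\le(1-\eta\lambda_i)^{2t}\le e^{-2\tau\lambda_i/n}. \tag{20}$$
Put $j=\lceil\tau^{1/q}/8\rceil$. For $i\ge j$, the factor $(1-\eta\lambda_i)^{2t}$ is bounded below by a positive constant. The indices $j\le i<2j$ give $\mathcal T_t\gtrsim n\tau^{-\nu}$. Splitting the sums at $j$ gives
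$$\mathcal T_t\le\sum_i\min\{\lambda_i,n/\tau\}\lesssim n\tau^{-\nu},$$
$$\operatorname{tr}[(I+\eta tK)^{-2}K^2]\le\sum_i\min\{\lambda_i,n/\tau\}^2\lesssim n\tau^{-\nu}\cdot\frac n\tau.$$
Theorem 5.1 now yields (11).

**The fastest curve.** For $q<3/2$, take the family of Theorem 3.3 with $\alpha=3-2/q$. Its residual tail from index $2^l$ is $O(n2^{-3l(q-1)})$. Grouping indices dyadically in (20), we get, for some $c>0$,
$$\mathbb E\mathcal L_t\lesssim n\sum_{l\ge0}e^{-c\tau2^{-lq}}2^{-3l(q-1)}\lesssim n\tau^{-3\nu}.$$

**The slowest curve.** Let $\bar{\mathbf x}_\omega$ be the tree inputs of Appendix A.3, in lexicographic order, with $n=2^H\ge8$ and $a=2^{1-q}$. For $1\le i\le n/4$, put
$$w_i=ni^{-q},\qquad m_i=\Big\lceil\frac{w_i}{4\zeta(q)}\Big\rceil,\qquad\delta_i=\tfrac12\min\{1,w_i\},$$
where $\zeta(q)=\sum_{i\ge1}i^{-q}$. Then $m_i\delta_i\asymp w_i$ and $\sum_im_i\le n/2$.

Choose disjoint intervals $I_i$ of $m_i$ leaves in the left half of the tree. With new orthonormal directions $\mathbf e_i$, set
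$$\mathbf x_\omega=\sqrt{1-\delta_i^2}\;\bar{\mathbf x}_\omega+\delta_i\mathbf e_i\qquad(\omega\in I_i).$$
Leave the other inputs unchanged, and use the labels (5). We check Assumption 2.3 in three steps.

*Upper bound on $\lambda_i$.* Let $N=2^l\le n/4$, and choose one leaf $\bar{\mathbf x}_Q$ in each of the $N$ subtrees $Q$ at depth $l$. Use these as centers, together with $\sqrt{1-\delta_i^2}\,\bar{\mathbf x}_Q+\delta_i\mathbf e_i$ for each $i\le N$ and each $Q$ meeting $I_i$. The $Q$ and the $I_i$ are two families of disjoint intervals, so there are at most $3N$ centers. By (14),
$$\sum_{i>3N}\lambda_i\lesssim na^l+\sum_{i>N}m_i\delta_i\lesssim nN^{1-q}.$$
Thus $\lambda_{4N}\lesssim nN^{-q}$. With $\lambda_1\lesssim n$, this gives the upper bound for all $i$.

*Lower bound for $i\le n/2$.* The principal submatrix of $K$ on the right half is unchanged, and it is still a sum of nested projections as in (15). Its $i$-th eigenvalue is $\gtrsim ni^{-q}$. Interlacing gives the same bound for $K$.

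*Lower bound for $i>n/2$.* The tree's Gram matrix dominates $a^{2(H-1)}I$, and $1-\delta_i^2\ge3/4$. So the new Gram matrix satisfies $G\succeq\epsilon I$ with $\epsilon=\frac34a^{2(H-1)}$. Therefore
$$K=k(G-\epsilon I)+\big(k(1)-k(1-\epsilon)\big)I,$$
where the first term is positive semidefinite. By (4), $\lambda_n\gtrsim\sqrt\epsilon\asymp n^{1-q}$.

It remains to bound the loss from below. We have
$$\Sigma\succeq\sigma_1G\succeq\sigma_1\sum_i\delta_i^2\,\mathbf 1_{I_i}\mathbf 1_{I_i}^\top,$$
so $\lambda_i(\Sigma)\gtrsim w_i\min\{1,w_i\}$ for $i\le n/4$. With $j=\lceil\tau^{1/q}/8\rceil\le n/8$, inequalities (20) and (13) give
$$\mathbb E\mathcal L_t\gtrsim\sum_{i=j}^{2j-1}\lambda_i(\Sigma)\gtrsim j\,w_j\min\{1,w_j\}\asymp n\tau^{-\nu}\min\Big\{1,\frac n\tau\Big\}.$$
This matches the upper bound in (11) for all $1\le\tau\le n^q$. □
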